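# Restarted Mann iterations with polylogarithmic cost in an infinite-dimensional 2-smooth Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Consider strongly accretive, possibly discontinuous operators which have a zero and are bounded on bounded sets. In a 2-smooth Banach space, adaptive Mann iterations locate the zero to accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ evaluations. We construct an infinite-dimensional, uniformly convex, 2-smooth space in which $O(\log^2(1/\varepsilon))$ evaluations suffice for all such operators defined on the whole space. The method combines short Mann iterations for regularized equations with extrapolation steps. For linear span methods, which include ours, we prove two limitations. Order $\varepsilon^{-2}$ remains necessary for operators defined only on subspaces of this space. Order $\varepsilon^{-1/3}$ is necessary, even on the whole space, in every infinite-dimensional $p$-smooth space with the approximation property.*

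**Key words:** *Mann iterations, strongly accretive mappings, 2-smooth Banach spaces, oracle complexity, approximation property*

**AMS subject classifications:** Primary 47H06, 47J25; Secondary 46B20, 46B28

## 1. Introduction

Let $S$ be a strongly accretive operator with constant $k$ on a real Banach space $X$. We ask how many evaluations of $S$ are needed to approximate the solution $x^*$ of

$$Sx=0. \tag{1}$$

A right-hand side can be absorbed into $S$, and fixed points of a strongly pseudocontractive map $T$ correspond to $S=I-T$. We assume that $x^*$ exists, that $S$ is bounded on bounded sets, and that a point $x_0$ with $\|x_0-x^*\|\le R$ is given. Put

$$M=\sup\{\|Sx\|:\|x-x^*\|\le 2R\},\qquad\text{so that } M\ge 2kR .$$

The standard solver is the Mann iteration $x_{n+1}=x_n-\alpha_nSx_n$. For discontinuous operators its analysis goes back to Bruck [4] and to Nevanlinna and Reich [18]. Kazimierski [14, 15] chose the steps adaptively in $p$-smooth spaces, together with bounds $R_n\ge\|x_n-x^*\|^p$, and treated the whole space and its convex subsets in parallel. For $p=2$, smoothness constant $G$ and $R_0=R^2$, the recursion of [14, Algorithm 3.1] gives $R_{n+1}\le R_n-k^2R_n^2/(4GM^2)$. Hence accuracy $\varepsilon$ is reached after about

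$$4G\,\big(M/(k\varepsilon)\big)^2 \tag{2}$$

steps. This order is optimal in Hilbert space [17], and no space is $p$-smooth with $p>2$. One might therefore expect (2) to be the limit in infinite dimensions.

The known logarithmic bounds depend on the dimension. For nonexpansive maps in $\ell_p^d$ they are due to Huang, Khachiyan and Sikorski [12], Chen, Li and Yannakakis [5], and Haslebacher, Lill, Schnider and Weber [10]. Diakonikolas, Guzmán and Martínez-Rubio [7] showed that at high accuracy a factor almost linear in $d$ is unavoidable there. To our knowledge, no infinite-dimensional space was known in which the order in (2) can be lowered at all.

We construct an infinite-dimensional 2-smooth space in which, for every $S:X\to X$ as above, (2) can be replaced by

$$C\log\Big(2+\frac R\varepsilon\Big)\log\Big(2+\frac M{k\varepsilon}\Big). \tag{3}$$

The decisive property of the space is that the norm of an accretive linear operator is controlled by its restriction to *any* two-dimensional subspace. The closest earlier results concern projections. Bosznay and Garay [3] showed that generic norms in finite dimension at least three admit only trivial contractive projections. Quantitative results are due to Kobos [16] and, for orthogonal projections onto almost Euclidean planes, to Gowers and Wyczesany [9]. A different rigidity phenomenon, for locally compact accretive maps, appears in [22]. We need an estimate in operator norm for all accretive operators, which turns out to be incompatible with the approximation property. Accordingly, we build on the ideas of Enflo [8] and Szankowski [21].

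Section 2 collects the tools. In Section 3 we derive (3) from the rigidity property, and in Section 4 we construct a space which has it. Section 5 contains the lower bounds.

## 2. Preliminaries

We write $J$ for the normalized duality mapping. The space $X$ is *2-smooth* if, for some $G\ge1$,

$$\|x-y\|^2\le\|x\|^2-2\langle y,Jx\rangle+G\|y\|^2\qquad(x,y\in X). \tag{4}$$

Then $J$ is $G$-Lipschitz. An operator is *strongly accretive* with constant $k>0$ if $\langle Sx-Sy,J(x-y)\rangle\ge k\|x-y\|^2$, and *accretive* if this holds with $k=0$. We call $S:X\to X$ *admissible* if it is accretive and bounded on bounded sets.

**Definition 2.1.** *A* span method *fixes a finite-dimensional subspace $U$ in advance. Each evaluation point, and the output, lies in $x_0+U+\operatorname{span}\{\text{values of }S\text{ already computed}\}$. The coefficients may depend on $S$ in any way.*

Mann, Ishikawa, Noor and multi-step iterations are span methods with $U=\{0\}$.

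**Definition 2.2.** *A separable, infinite-dimensional, uniformly convex, 2-smooth Banach space is* rigid *if there are a constant $C$ and a functional $\tau(A)=\sum_{i=1}^n\langle Ax_i,f_i\rangle$, with $x_i\in X$ and $f_i\in X^*$, such that*

$$\|A\|\le\tau(A)\qquad\text{and}\qquad\|A\|\le C\|A|_E\| \tag{5}$$

*for every bounded linear accretive $A:X\to X$ and every two-dimensional subspace $E$.*

For admissible $S$, let $\bar S$ be the set of pairs $(y,v)$ with $\langle Sz-v,J(z-y)\rangle\ge0$ for all $z\in X$. It contains the graph of $S$. The following fact is of a classical type (cf. [13]).

**Lemma 2.3.** *Let $X$ be 2-smooth and $S$ admissible. Then $\bar S$ is accretive. For $x\in X$ and $\lambda>0$ there is a unique $(y,v)\in\bar S$ with $y+\lambda v=x$, and the resolvent $\mathcal R_\lambda x:=y$ is nonexpansive.*

**Proof.** Test $(y,v),(y',v')\in\bar S$ at $z=(y+y')/2$ and add. This gives accretivity, and hence uniqueness and nonexpansiveness.

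For existence put $Fz=z-x+\lambda Sz$, $z_0=0$ and $z_{n+1}=z_n-\alpha_nFz_n$, where $\alpha_n=1/(n+n_1)$. By (4),

$$\|z_{n+1}\|^2\le(1-\alpha_n)\|z_n\|^2+\alpha_n\big(\|F0\|^2+G\alpha_n\|Fz_n\|^2\big).$$

So $\|z_n\|^2\le\|F0\|^2+1$ for all $n$ if $n_1$ is large. Let $u$ be the piecewise affine path with $u(\sum_{i<n}\alpha_i)=z_n$. Since $J$ is Lipschitz, as $t\to\infty$ we have

$$\tfrac12\tfrac d{dt}\|u(t+s)-u(t)\|^2\le-\|u(t+s)-u(t)\|^2+o(1),$$

uniformly in $s\ge0$. Hence $u(t)$ converges to some $y$. In the same way, for fixed $z$,

$$\tfrac12\tfrac d{dt}\|u(t)-z\|^2\le\langle Fz,J(z-y)\rangle-\|z-y\|^2+o(1).$$

As $\|u(t)-z\|^2$ stays nonnegative, $\langle Fz,J(z-y)\rangle\ge\|z-y\|^2$. This says that $(y,(x-y)/\lambda)\in\bar S$. □

**Lemma 2.4.** *Let $X$ also be uniformly convex. For $\eta>0$ there is $\delta(\eta)\in(0,1)$, depending only on $X$ and $\eta$, with the following property. Let $(y,v)\in\bar S$, $\|e\|=1$ and $r,m>0$. Suppose that $\langle w-v,Je\rangle\le\delta(\eta)m$ for all $(z,w)\in\bar S$ with $\|z-y\|\le r$. Then one of these pairs satisfies*

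$$\|z-y-re\|\le\eta r,\qquad\|w-v\|\le\eta m .$$

**Proof.** With $\lambda=r/m$, solve $z+\lambda w=y+\lambda v+re$ in $\bar S$. Then $\|z-y\|\le r$ and $\langle z-y,Je\rangle\ge(1-\delta)r$. For small $\delta$, uniform convexity gives $\lambda\|w-v\|=\|z-y-re\|\le\eta r$. □

We denote by $\tilde X$ the ultrapower of $X$ along a free ultrafilter on $\mathbb N$. If $X$ is uniformly convex, so is $\tilde X$, and its dual is the ultrapower of $X^*$ [11]. Maps that are uniformly continuous on bounded sets extend to $\tilde X$, and inequalities such as (4) persist. Integrals of uniformly bounded, equi-Lipschitz functions over a cube commute with ultralimits.

## 3. Restarted Mann iterations on the whole space

In this section $X$ is rigid, and constants may depend on $X$ but not on $S$. We first transfer (5) to nonlinear operators.

**Lemma 3.1.** *Let $T_\nu:X\to X$ be nonexpansive with $T_\nu0=0$. If the induced map $\tilde T$ on $\tilde X$ has three non-collinear fixed points, then $\tilde T=I$.*

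**Proof.** Let $F=I-T_\nu$. Take $x\in X$ and unit vectors $v,e_1,e_2$ with $\|y_1e_1+y_2e_2\|\ge|y|_\infty/2$ for $y\in\mathbb R^2$. Put

$$b(t,r)=\int_{|y|_\infty\le r}\|F(x+y_1e_1+y_2e_2+tv)\|\,dy .$$

We claim that

$$b(t,r)\le b(0,r)+\frac C{r'-r}\int_0^tb(s,r')\,ds\qquad(r<r',\ t\ge0). \tag{6}$$

A Lipschitz map from a separable space to a reflexive space is Gâteaux differentiable off a Gauss null set [2, Ch. 6]. By Fubini's theorem, for a dense set of $x$ the derivative $DF$ exists at almost every $(y,t)$. By continuity it suffices to treat such $x$.

Let $\phi\ge0$ equal $1$ for $|y|_\infty\le r$, vanish for $|y|_\infty\ge r'$, and satisfy $|\partial_i\phi|\le1/(r'-r)$. For almost every $t$, the operators $DF$ and their strong integral $A=\int\phi\,DF\,dy$ are accretive, and $Ae_i=-\int F\,\partial_i\phi\,dy$. By (5),

$$\int\phi\,\|DF\,v\|\,dy\le\int\phi\,\tau(DF)\,dy=\tau(A)\le C\max_i\|Ae_i\|\le\frac{C\,b(t,r')}{r'-r}.$$

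Integration in $t$ proves (6). The inequality passes to $I-\tilde T$.

The fixed point set $Y$ of $\tilde T$ is convex, so it contains a two-dimensional disc. Consider any disc in $Y$, with centre $x$ and radius $\rho$, and an Auerbach basis $e_1,e_2$ of its plane. Then $b(0,\rho/2)=0$. As in Ovsyannikov's method, iterate (6) $n$ times with radii equally spaced between $\rho/4$ and $\rho/2$:

$$b(t,\rho/4)\le\frac{(4Cnt/\rho)^n}{n!}\,\sup_{s\le t}b(s,\rho/2).$$

The right side tends to zero if $t\le c\rho$, with $c>0$ depending only on $X$. Since $v$ was arbitrary, $Y$ contains the ball $B(x,c\rho)$.

Now fix $s\in(0,1)$ with $c\sqrt{s/G}\ge2s$. Suppose $B(y,d)\subset Y$ and $\|u\|=1$. By (4), $B(y,d)$ contains a disc of radius $d\sqrt{s/G}$, centred at $y+(1-s)du$ and parallel to $\ker Ju$. Hence $y+(1+s)du\in Y$. Thus $B(y,(1+s)d)\subset Y$, and by repetition $Y=\tilde X$. □

**Lemma 3.2.** *For $\eta>0$ there is $K(\eta)\ge4$ with the following property. Let $S$ be admissible, $r>0$, and $(y_i,v_i)\in\bar S$ with $\|y_i-y_0\|\le r$ for $i=0,1,2,3$. If*

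$$\|a(y_1-y_0)+b(y_2-y_0)\|\ge\eta r(|a|+|b|)\qquad(a,b\in\mathbb R),$$

*then $\|v_3-v_0\|\le K(\eta)\max\{\|v_1-v_0\|,\|v_2-v_0\|\}$.*

**Proof.** Otherwise, translating and rescaling both variables, we obtain a sequence of examples with $y_0=v_0=0$, $r=1$, $\|v_3\|=1$ and $v_1,v_2\to0$. Their resolvents $\mathcal R_1$ send $y_i+v_i$ to $y_i$. The induced map on $\tilde X$ fixes three non-collinear points but moves $y_3+v_3$. This contradicts Lemma 3.1. □

Fix unit vectors $u_1,u_2$ with $\|au_1+bu_2\|\ge\max\{|a|,|b|\}$, and define

$$\mu(x,h)=\max\{\|Sx\|,\ \|S(x+hu_1)\|,\ \|S(x+hu_2)\|\}.$$

By Lemma 3.2, these three values control $S$ on whole balls: for $t\ge1$ there is $D(t)\ge1$ such that

$$\|w\|\le D(t)\,\mu(x,h)\qquad\text{if }(z,w)\in\bar S,\ \|z-x\|\le th. \tag{7}$$

We abbreviate $D=D(4)$.

Resolvents will be approximated by the Mann iteration

$$z_0=x,\qquad z_{n+1}=(1-\alpha)z_n+\alpha(x-\lambda Sz_n). \tag{8}$$

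Suppose that $y=\mathcal R_\lambda x$ satisfies $\|y-x\|\le2h$ and that $\lambda\mu(x,h)\le Lh$. Given $\zeta\in(0,1]$, take $\alpha=\zeta^2/(G(4+LD)^2)$. If $\|z_n-y\|\le2h$, then (4) and (7) give

$$\|z_{n+1}-y\|^2\le(1-2\alpha)\|z_n-y\|^2+\alpha\zeta^2h^2 .$$

So the iterates stay in $B(y,2h)$. They come within $\zeta h$ of $y$ after a number of steps determined by $L$ and $\zeta$.

We choose the constants in the following order:

$$\eta=\frac1{8K(1/64)},\quad\delta=\delta(\eta),\quad\beta=\frac\delta{8GD},\quad N=\Big\lceil\frac{4D}\delta\Big\rceil,\quad\theta=\beta^N,$$

$$\gamma=\min\Big\{\theta,\frac1{2D(2/\theta)}\Big\},\quad c_1=\frac\delta{8ND},\quad\omega=\frac{c_1}{4G},\quad q=\Big(1-\frac{c_1^2}{8G}\Big)^{1/2}.$$

Finally, $\kappa\in(0,\gamma)$ is taken sufficiently small in terms of all of these.

**Algorithm 3.3 [Restarted Mann iteration].** *Start with $x=x_0$, the bound $R$, and tolerances $\varepsilon,\sigma>0$. Approximate resolvents by (8).*

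$(S_0)$ *Return $x$ if $R\le\varepsilon$ or $\|Sx\|\le\sigma$. Otherwise put $h=\kappa R$ and $\lambda=2D(4/\kappa)R/(\kappa\mu(x,R))$, and replace $x$ by a point within $\kappa h$ of $\mathcal R_\lambda x$.*

$(S_1)$ *Return $x$ if $\|Sx\|\le\sigma$. Otherwise put $\mu=\mu(x,h)$ and $\lambda=h/(\kappa\mu)$, and compute $x'$ within $\kappa\theta h$ of $\mathcal R_\lambda x$.*

$(S_2)$ *If $\|x'-x\|>\gamma h$, put $d=x'-x$ and go to $(S_4)$.*

$(S_3)$ *If $\mu(x',\theta h)\le\mu/2$, let $(x,h)\leftarrow(x',\theta h)$ and go to $(S_1)$. Otherwise put*
$$d=-\sum_{i=1}^2\sum_{l=1}^NS(x+\beta^lhu_i).$$

$(S_4)$ *If $d\ne0$, let $x\leftarrow x+\omega R\,d/\|d\|$. In either case let $R\leftarrow qR$ and go to $(S_0)$.*

This is a span method with $U=\operatorname{span}\{u_1,u_2\}$. It does not require knowledge of $M$.

**Theorem 3.4.** *Let $X$ be rigid, $S:X\to X$ admissible, $Sx^*=0$ and $\|x_0-x^*\|\le R$. Then Algorithm 3.3 returns a point with $\|x-x^*\|\le\varepsilon$ or $\|Sx\|\le\sigma$ after at most*

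$$C\log(2+R/\varepsilon)\log(2+M/\sigma)$$

*evaluations of $S$, where $C$ depends only on $X$.*

**Proof.** Consider a cycle which enters $(S_0)$ with $\|x-x^*\|\le R$. We show that it costs $O(\log(2+M/\sigma))$ evaluations and, unless it returns, ends with $\|x-x^*\|\le qR$. This proves the theorem.

*The inner loop.* We claim that on each entry to $(S_1)$ there is $(y,v)\in\bar S$ with

$$\|y-x\|\le\kappa h,\qquad\|v\|\le\kappa\mu(x,h). \tag{9}$$

Let $\bar x$ be the point entering $(S_0)$, and let $(y,v)\in\bar S$ solve $y+\lambda v=\bar x$. Then $\|y-x^*\|\le R$ and $\|y-\bar x\|\le2R$. By (7),

$$\|v\|\le2R/\lambda=\kappa\mu(\bar x,R)/D(4/\kappa)\le\kappa\mu(x,h).$$

So (9) holds on the first entry.

Assume (9), and let $(y',v')\in\bar S$ solve $y'+\lambda v'=x$ in $(S_1)$. Comparison with $y=\mathcal R_\lambda(y+\lambda v)$ gives $\|y'-y\|\le(1+\kappa)h$. Hence

$$\|y'-x\|\le2h,\qquad\|v'\|=\kappa\mu\|y'-x\|/h\le2\kappa\mu .$$

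If $\|x'-x\|\le\gamma h$, then $\|v'\|\le2\gamma\kappa\mu\le\kappa\mu(x',\theta h)$ by (7). Thus (9) is preserved.

These estimates also show that each call of (8) has bounded cost. Summing the moves of $x$ gives $\|x-x^*\|\le(1+2\kappa)R$ throughout the inner loop, so $\mu\le M$. Each repetition at least halves $\mu$, and $\mu\ge\|Sx\|$. This proves the bound on the cost of the cycle.

*The extrapolation.* If $\|x-x^*\|\le R/2$ on entry to $(S_4)$, the new point is within $3R/4\le qR$ of $x^*$. Assume therefore that $\|x-x^*\|>R/2$, and put $e=(x^*-x)/\|x^*-x\|$. It suffices to prove

$$d\ne0,\qquad\langle d,Je\rangle\ge c_1\|d\|. \tag{10}$$

Indeed, by (4) the new squared error is then at most $((1+2\kappa)^2-\omega c_1+G\omega^2)R^2\le q^2R^2$.

Every $(z,w)\in\bar S$ satisfies $\langle w,J(x^*-z)\rangle\le0$. Since $h\le\kappa R$ and $J$ is $G$-Lipschitz,

$$\langle w,Je\rangle\le8G\kappa\|w\|\le8GD\kappa\mu\qquad\text{if }\|z-x\|\le4h. \tag{11}$$

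Call unit vectors $a,b$ *separated* if $\|a\pm b\|\ge1/2$ for both signs. By the triangle inequality, they then satisfy $\|sa+tb\|\ge(|s|+|t|)/8$.

*Case 1: $d$ comes from $(S_2)$.* Here $o(1)$ denotes quantities that tend to zero with $\kappa$, uniformly in the data. By (9), (11) and Lemma 2.4 there is $(y'',v'')\in\bar S$ with

$$\|y''-y-he\|=o(1)h,\qquad\|v''-v\|=o(1)\mu .$$

Also $\|y'-y-d\|\le2\kappa h$, $\|v'-v\|\le3\kappa\mu$ and $\|d\|>\gamma h$. Suppose that $\hat d=d/\|d\|$ and $e$ are separated. Then Lemma 3.2 applies to the triangle $y,y',y''$ with $r=2h$ and constant $K(\gamma/32)$. Taking as fourth point each of the points defining $\mu$, we get $\mu\le o(1)\mu$, which is impossible.

Hence $\hat d$ is within $1/2$ of $e$ or of $-e$. Applying (11) to $v'=(x-y')/\lambda$ gives $\langle\hat d,Je\rangle\ge-o(1)$, which excludes $-e$. Thus $\langle\hat d,Je\rangle\ge1/2\ge c_1$.

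*Case 2: $d$ comes from $(S_3)$.* Since $\|u_1\pm u_2\|\ge1$, some $u\in\{u_1,u_2\}$ is separated from $e$. Put $p_l=x+\beta^lhu$. By telescoping and (7), some $l\in\{1,\dots,N\}$ satisfies

$$\langle Sp_{l-1}-Sp_l,Ju\rangle\le2D\mu/N\le\delta\mu/2 .$$

Put $s=\beta^lh$, and let $(z,w)\in\bar S$ with $\|z-p_l\|\le s$. The vector $\beta(p_{l-1}-z)/s$ is within $2\beta$ of $u$. So accretivity gives $\langle w-Sp_{l-1},Ju\rangle\le4GD\beta\mu=\delta\mu/2$, and therefore

$$\langle w-Sp_l,Ju\rangle\le\delta\mu .$$

Suppose that $-\langle Sp_l,Je\rangle\le\delta\mu/2$. By (11), the same pairs then satisfy $\langle w-Sp_l,Je\rangle\le\delta\mu$. Apply Lemma 2.4 at $(p_l,Sp_l)$ in both directions $u$ and $e$, and then Lemma 3.2 with $r=4s$. We obtain

$$\|w-Sp_l\|\le K(1/64)\eta\mu=\mu/8\qquad\text{if }(z,w)\in\bar S,\ \|z-p_l\|\le4s .$$

This ball contains $y$ and the three points defining $\mu(x',\theta h)$. Hence $\mu(x',\theta h)\le(\kappa+1/4)\mu<\mu/2$, contrary to the test in $(S_3)$.

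Thus $-\langle Sp_l,Je\rangle>\delta\mu/2$. Estimating the other terms of $d$ by (11) gives $\langle d,Je\rangle\ge\delta\mu/4$. Since $\|d\|\le2ND\mu$, (10) follows. □

**Corollary 3.5.** *If in addition $S$ is strongly accretive with constant $k$, then Algorithm 3.3 with $\sigma=k\varepsilon$ achieves $\|x-x^*\|\le\varepsilon$ within the bound (3).*

**Corollary 3.6.** *Let $X$ be rigid and let $T:X\to X$ be nonexpansive, with a fixed point within $R$ of $x_0$. Then a point with $\|x-Tx\|\le\varepsilon$ is found with $C\log^2(2+R/\varepsilon)$ evaluations.*

The first corollary follows from $k\|x-x^*\|\le\|Sx\|$, and the second from $\|x-Tx\|\le2\|x-x^*\|$. In Hilbert space the second problem requires order $R/\varepsilon$ evaluations [19].

**Remark 3.7.** *Rigidity does not exclude discontinuities. The map $x\mapsto\hat x=x/\|x\|$, with $\hat0=0$, is accretive in every space, because $\|y\|(\hat x-\hat y)=(x-y)-(\|x\|-\|y\|)\hat x$.*

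## 4. Construction of a rigid space

We start from a Hilbert-valued variant of Szankowski's space [21] and modify its norm. Notation is local to this section. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equivalence up to such constants. Let $(H,|\cdot|)$ be a separable infinite-dimensional Hilbert space. We identify each Hilbert tensor power $H^{\otimes m}$ with $H$ by a fixed unitary map.

For a nonempty binary word $b$, let $b^-$ be $b$ without its last letter. A *signed edge* is a pair $(b,s)$ with $s=\pm1$. Its endpoints are $b^-$ and $b$, and its length is that of $b$. Its *type* consists of the parity of the length, the last letter of $b$, and $s$. Number the types $0,\dots,7$.

Two signed edges of the same length $n$ and type $\rho$ belong to the same *block* if their words differ only at positions congruent to $\rho$ modulo $8$. Such a block has at least $2^{\lfloor(n-1)/8\rfloor}$ elements.

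For a finitely supported family $z=(z_a)$ in $H$, indexed by all binary words, put

$$z_B=(z_{b^-}+sz_b)_{(b,s)\in B}\in\ell_2(B;H),\qquad\|z\|^4=\frac16\sum_{\text{blocks }B}|z_B|^4 .$$

The parallelogram law gives

$$\sum_{a\ne\emptyset}|z_a|^4\le\|z\|^4\le6\Big(\sum_a|z_a|^2\Big)^2. \tag{12}$$

The first inequality is an equality if $z$ is supported at one nonempty word, since the six signed edges there have different types. Let $Z$ be the completion, and define

$$X=Z\oplus H\oplus H^{12},\qquad Q(x)=\|x\|_0^4=\|z\|^4+(|h|^2+|w|^2)^2\quad\text{for }x=(z,h,w).$$

Thus $Q(x)=\sum_\iota|x_\iota|^4$, where the $x_\iota$ are the vectors $6^{-1/4}z_B$ and $(h,w)$. As a subspace of $\ell_4(\ell_2)$, the space $(X,\|\cdot\|_0)$ is uniformly convex and 2-smooth. Until Theorem 4.4, unmarked norms of vectors, functionals and operators refer to $\|\cdot\|_0$.

Fix $n_0$ with $\sum_{n>n_0}4\cdot2^{-\lfloor(n-1)/8\rfloor/4}\le10^{-5}$, and let $a_1,\dots,a_r$ be the words of length $n_0$. Note that $r$ is an absolute constant. Let $\varphi=(\varphi_1,\dots,\varphi_r)$ be unit vectors in $H$. For a word $a$ beginning with $a_i$, let $e_a\in Z$ have the single entry $\varphi_i$ at $a$, and put $e_a^*(x)=\langle z_a,\varphi_i\rangle$. Both have norm one. Following Enflo [8], consider the averaged traces

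$$\operatorname{tr}_n^\varphi(A)=2^{-n}\sum_{|a|=n}e_a^*(Ae_a).$$

**Lemma 4.1.** *For every bounded linear $A$, every $\varphi$ and $n\ge n_0$, we have $|\operatorname{tr}_n^\varphi(A)-\operatorname{tr}_{n_0}^\varphi(A)|\le10^{-5}\|A\|$.*

**Proof.** For $n>n_0$, the difference $\operatorname{tr}_{n-1}^\varphi(A)-\operatorname{tr}_n^\varphi(A)$ is the mean of

$$(e_{b^-}^*+se_b^*)\big(A(e_{b^-}-se_b)\big)$$

over the signed edges of length $n$. The sum over a block $B$ of size $m$ is the expectation of $f(Ay)$, where

$$f=\sum_B\xi_b(e_{b^-}^*+se_b^*),\qquad y=\sum_B\xi_b(e_{b^-}-se_b),$$

and the $\xi_b$ are independent random signs. By Cauchy–Schwarz, $\|f\|\le6^{1/4}m^{1/2}$.

The edges of $B$ are disjoint, so $y_B=0$. A block $B'\ne B$ with an edge touching the support of $y$ has length $n-1$, $n$ or $n+1$, and its type differs from that of $B$. The words of two such edges of $B'$ can differ only at positions congruent to both types. So $B'$ contains only one such edge, and $|y_{B'}|\le2$.

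At most $12m$ signed edges touch the support. Hence $\|y\|^4\le32m$ and $|f(Ay)|\le4m^{3/4}\|A\|$. Sum over the blocks, and then over $n$. □

We now define three further norms.

*A polynomial norm.* For a small absolute constant $c_0>0$, put

$$P(x)=Q(x)^{12}+c_0\sum_{k=1}^{12}Q(x)^{12-k}\langle h^{\otimes(4k-1)},w_k\rangle .$$

This is a homogeneous polynomial of degree $48$. Let $q_x(v)^2=\sum_\iota|x_\iota|^2|v_\iota|^2$. For $\|x\|=1$ we have $(Q^{12})''(x)[v,v]\asymp q_x(v)^2$. The first and second derivatives in direction $v$ of $Q$, and of each $\langle h^{\otimes(4k-1)},w_k\rangle$, are bounded by $Cq_x(v)$ and $Cq_x(v)^2$ respectively. So for small $c_0$,

$$P''(x)[v,v]\asymp\|x\|^{44}q_x(v)^2, \tag{13}$$

and $\|x\|_1=P(x)^{1/48}$ is a norm differing from $\|x\|$ by at most $\|x\|/200$. Let $\Sigma$ be its unit sphere. Then $j(x)=P'(x)/48$ is the norming functional at $x\in\Sigma$.

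The Mazur map $\mathcal Mx=(|x_\iota|x_\iota)_\iota$ takes values in a Hilbert space, which we identify with $H$. It satisfies

$$|\mathcal Mx-\mathcal My|^2\asymp\sum_\iota(|x_\iota|+|y_\iota|)^2|x_\iota-y_\iota|^2\ge\|x-y\|^4. \tag{14}$$

For $x,y\in\Sigma$ it follows that

$$1-\langle x,j(y)\rangle\ge c|\mathcal Mx-\mathcal My|^2,\qquad\|j(x)-j(y)\|\le C|\mathcal Mx-\mathcal My|. \tag{15}$$

For the first inequality, use Taylor's formula for $P$ at $y$ and integrate (13) over the first quarter of the segment from $y$ to $x$. For the second, use (13) and Cauchy–Schwarz for $P''$ along that segment.

*A highly oscillating perturbation.* Put $L_ix=z_{a_i}$ for $i\le r$, $L_{r+1}x=h$, and $u(x)=\mathcal Mx/|\mathcal Mx|$. Let $\vartheta>0$ be a small absolute constant, to be fixed in Lemma 4.3. Starting with $N_0=1$, choose odd integers $m_i$ and integers $N_i$ successively so that

$$m_i\ge(N_{i-1}^5/\vartheta)^8,\quad N_i\ge m_i/\vartheta\quad(i\le r),\qquad\Lambda:=\frac{m_1+\dots+m_r}\vartheta,\quad m_{r+1}\ge(\Lambda N_r^5/\vartheta)^8. \tag{16}$$

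Let $\Lambda_i=1$ for $i\le r$ and $\Lambda_{r+1}=\Lambda$. Define

$$\Phi_i(x)=L_i^*\big(u(x)^{\otimes m_i}\big),\qquad g=j+\epsilon\sum_{i=1}^{r+1}\Lambda_i\Phi_i,\qquad\|x\|_2=\sup_{y\in\Sigma}\langle x,g(y)\rangle .$$

The number $\epsilon>0$ is chosen last. Constants denoted $C'$ may depend on (16) but not on $\epsilon$. Since $g$ is odd, for small $\epsilon$ we obtain a norm differing from $\|x\|$ by at most $\|x\|/100$.

Let $\sigma_i(x)$ be the norm of the gradient at $u(x)$ of the polynomial $u\mapsto\langle u^{\otimes m_i},L_ix\rangle$ on $H$. Then $\sigma_i(x)\le m_i|L_ix|$. Put $\sigma=\sum_i\Lambda_i\sigma_i$. We claim that, for $x\in\Sigma$ and $v\in X$,

$$\|x+v\|_2\le\|x\|_2+\langle v,g(x)\rangle+C\big(\epsilon\sigma(x)+\|v\|\big)\|v\|. \tag{17}$$

In the supremum defining $\|x+v\|_2$, it suffices to consider $y$ with $\langle x+v,g(y)-g(x)\rangle\ge0$. Put $\rho=|\mathcal Mx-\mathcal My|$. By (15), $\|g(y)-g(x)\|\le C\rho$ for small $\epsilon$. By (15) and Taylor's formula,

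$$c\rho^2\le\epsilon\big(C\sigma(x)\rho+C'\rho^2\big)+C\rho\|v\| .$$

Thus $\rho\le C(\epsilon\sigma(x)+\|v\|)$ for small $\epsilon$. As $\langle x+v,g(y)\rangle\le\|x\|_2+\langle v,g(x)\rangle+C\rho\|v\|$, (17) follows.

*Cutting off caps.* Local changes of the unit ball were used by Bellenot [1] to remove isometries. Here we use them to control all contractions. Choose a sequence $(\varphi^{(n)},f_n)_{n>n_0}$, every tail of which is dense in $(S_H)^r\times B_{X^*}$, where $S_H$ is the unit sphere and $B_{X^*}$ the unit ball. For $|a|=n>n_0$, form $e_a,e_a^*$ from $\varphi^{(n)}$, and put

$$\psi_a=1.1\,e_a^*+0.01f_n,\qquad\|x\|_3=\max\Big\{\|x\|_2,\ \sup_a|\psi_a(x)|\Big\}.$$

**Lemma 4.2.** *If $T$ is linear, $\|T\|_3\le1$ and $A=I-T$, then $\|A\|\le2\cdot10^4\operatorname{tr}_{n_0}^\varphi(A)$ for every $\varphi$.*

**Proof.** Let $\|v\|\le0.01$. Then $\psi_a(e_a+v)>1.07$, whereas $\|e_a+v\|_2<1.03$ and $|\psi_b(e_a+v)|<0.03$ for $b\ne a$. Hence $\|e_a+v\|_3=\psi_a(e_a+v)$, and so $\psi_a(A(e_a+v))\ge0$. Varying $v$ gives

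$$0.01\|A^*\psi_a\|\le\psi_a(Ae_a).$$

Average over $|a|=n$. By (12), the means of the $e_a$ and of the $e_a^*$ tend to zero in norm as $n\to\infty$. With Lemma 4.1 we obtain

$$10^{-4}\|A^*f_n\|\le1.1\operatorname{tr}_{n_0}^{\varphi^{(n)}}(A)+1.1\cdot10^{-5}\|A\|+o(1).$$

Let $(\varphi^{(n)},f_n)\to(\varphi,f)$ along a subsequence, and take the supremum over $f\in B_{X^*}$. □

**Lemma 4.3.** *If $\vartheta$ and then $\epsilon$ are small enough, the following holds. For every $\eta>0$ there is $\delta>0$ such that a linear $T$ with $\|T\|_3\le1$ and $\|(I-T)|_E\|\le\delta$ on some two-dimensional $E$ satisfies $\|I-T\|\le\eta$.*

**Proof.** Let $\tilde T$ be induced on $\tilde X$ by linear $\|\cdot\|_3$-contractions $T_\nu$. Put $\tilde A=I-\tilde T$, $Y=\ker\tilde A$ and $Y'=\ker\tilde A^*$. Since $\|\tilde A\|=\lim\|I-T_\nu\|$, it suffices to show that $\dim Y\ge2$ implies $\tilde A=0$.

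The mean ergodic theorem gives a $\|\cdot\|_3$-contractive projection onto $Y$ whose adjoint projects onto $Y'$. Hence $\dim Y'=\dim Y$ when the latter is finite, and each point of $Y$ has a $\|\cdot\|_3$-norming functional in $Y'$. Let $\pi:\tilde X^*\to\tilde X^*/Y'$ be the quotient map.

*Step 1: a cube of fixed points away from the caps.* Let $d=9$ if $\dim Y\ge10$, and $d=1$ otherwise. Take a subspace $E\subset Y$ of dimension $d+1$, represented by subspaces $E_\nu\subset X$ of that dimension.

By (12), the open sets $\{\pm e_a^*>0.85\}$ are pairwise disjoint on the unit sphere. They cannot cover the sphere of $E_\nu$, which is connected and symmetric. Choose an uncovered point in each $E_\nu$. Within distance $0.02$ of it, $\sup_a|\psi_a|<0.97<\|\cdot\|_2$. These points define a unit vector $\xi_0\in E$ such that $\|\cdot\|_3=\|\cdot\|_2$ on $B(\xi_0,0.02)$.

Complete $\xi_0$ to a basis of $E$ with $\|\xi_l\|=10^{-3}$ for $l\ge1$ and $\|\sum_{l=0}^dt_l\xi_l\|\ge c|t|$. A rescaled Auerbach basis of the kernel of a functional norming $\xi_0$ will do. For $t\in[0,1]^d$ put

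$$\xi(t)=\xi_0+\sum_{l=1}^dt_l\xi_l,\qquad x(t)=\frac{\xi(t)}{\|\xi(t)\|_1},\qquad F_i(t)=\|\xi(t)\|_1^{47}\,\pi\Phi_i(x(t)).$$

By (17), every $\|\cdot\|_3$-norming functional at $x(t)$ is within $C\epsilon\sigma(x(t))$ of $g(x(t))$. One of them lies in $Y'$, so

$$\Big\|\frac{\pi P'(\xi(t))}{48\epsilon}+\sum_{i=1}^{r+1}\Lambda_iF_i(t)\Big\|\le C\sigma(x(t)). \tag{18}$$

The first term is a polynomial in $t$ of degree at most $47$.

*Step 2: almost orthogonality.* The estimates of this step are proved for representatives in $X$ and pass to the ultrapower. Write $u_t=u(x(t))$. By (14), $|u_s\pm u_t|\ge c|s-t|^2$, and so $|\langle u_s,u_t\rangle|\le1-c|s-t|^4$. Hence $\sup_s\int|\langle u_s,u_t\rangle|^m\,dt\le Cm^{-d/4}$. Schur's test for this Gram kernel yields

$$\int\langle u_t^{\otimes m},\zeta\rangle^2dt\le Cm^{-d/4}|\zeta|^2,\qquad\Big|\int\chi(t)\,u_t^{\otimes m}dt\Big|\le Cm^{-d/8}\|\chi\|_{L_2}. \tag{19}$$

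In an orthonormal basis $(o_k)$, the gradient of $u\mapsto\langle u^{\otimes m},\zeta\rangle$ has components $m\langle u^{\otimes(m-1)}\otimes o_k,\operatorname{Sym}\zeta\rangle$. Moreover, $L_ix(t)$ is a combination of the $d+1$ fixed tensors $L_i\xi_l$ with bounded coefficients. Applying (19) with exponent $m_i-1$ and summing over $k$, we get

$$\int\sigma_i(x(t))^2\,dt\le Cm_i^{2-d/4}. \tag{20}$$

*Step 3: separation of frequencies.* Divide $[0,1]^d$ into $N^d$ equal subcubes. Let $\mathcal E_N$ be the $L_2$-orthogonal projection onto functions which are polynomials of degree at most $47$ on each subcube. Its kernel is bounded by $CN^d$ and vanishes unless both arguments lie in the same subcube. So it acts on vector-valued $L_1$ with norm at most $C$, and it fixes the polynomial in (18).

The function $F_i$ is $Cm_i$-Lipschitz. This and (19) give

$$\|F_i-\mathcal E_NF_i\|_{L_1}\le Cm_i/N,\qquad\|\mathcal E_NF_i\|_{L_1}\le CN^{d/2}m_i^{-d/8}.$$

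By (16), for $0\le l\le r$,

$$\|F_i-\mathcal E_{N_l}F_i\|_{L_1}\le C\vartheta\quad(i\le l),\qquad\Lambda_i\|\mathcal E_{N_l}F_i\|_{L_1}\le C\vartheta\quad(i>l). \tag{21}$$

*Step 4: the case $\dim Y\ge10$.* Here $d=9$, and (20) gives $\int\sigma(x(t))\,dt\le C\sum_i\Lambda_im_i^{-1/8}\le C\vartheta$. Apply $\mathcal E_{N_i}-\mathcal E_{N_{i-1}}$ to the function in (18). By (21), $\|F_i\|_{L_1}\le C\vartheta$ for $i\le r$. For small $\vartheta$ there is thus a $t$ with $\|\pi\Phi_i(x(t))\|\le10^{-5}$ for all $i\le r$. Since $\tilde A^*$ vanishes on $Y'$,

$$\|\tilde A^*\Phi_i(x(t))\|\le10^{-5}\|\tilde A\|\qquad(i\le r).$$

Let $(x_\nu)$ represent $x(t)$. Apply Lemma 4.2 to $T_\nu$ with $\varphi_i=u(x_\nu)^{\otimes m_i}$, for which $e_{a_i}^*=\Phi_i(x_\nu)$. In the limit, $\|\tilde A\|\le\frac15\|\tilde A\|$. So $\tilde A=0$.

*Step 5: the case $2\le\dim Y\le9$ is impossible.* Here $d=1$ and $\dim Y'\le9$. Put $\lambda_0=1/(\Lambda m_{r+1})$.

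Suppose first that $|L_{r+1}\xi(t)|\le\lambda_0$ for all $t$. Then $\sigma(x(t))$ and $\sum_{i\le r}\|F_i(t)\|$ are both at most $C\vartheta\Lambda$. Apply $I-\mathcal E_1$ in (18), divide by $\Lambda$, and use (21). This gives $\|F_{r+1}\|_{L_1}\le C\vartheta$.

Restrict all functionals to the middle summand $\tilde H$ of $\tilde X$. We find that the unit vectors $u_t^{\otimes m_{r+1}}$ have mean distance at most $C\vartheta$ from a fixed subspace of dimension at most $9$. By (19), their projections onto that subspace also have mean norm at most $C\vartheta$. This is a contradiction for small $\vartheta$, which is now fixed.

Suppose next that $|L_{r+1}\xi(t)|>\lambda_0$ for some $t$. Choose a unit vector $e\in\tilde H$ such that $\ell(\xi)=\langle L_{r+1}\xi,e\rangle$ exceeds $\lambda_0$ at that point. By (18), $P'(\xi(t))$ is within $C'\epsilon$ of $Y'$ for all $t$. Evaluate $P'(\xi(t))$ at the twelve vectors whose only nonzero component is $w_k=e^{\otimes(4k-1)}$. The resulting point of $\mathbb R^{12}$ is

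$$\alpha(t)\big(\langle w_k(\xi(t)),e^{\otimes(4k-1)}\rangle\big)_k+c_0\big((Q^{12-k}\ell^{4k-1})(\xi(t))\big)_k,$$

where $\alpha(t)$ is a scalar. The first summand stays in a subspace of dimension at most $2$. As $2+9<12$, there is a unit vector $b\in\mathbb R^{12}$ with

$$\max_{0\le t\le1}\Big|\sum_{k=1}^{12}b_k\,(Q^{12-k}\ell^{4k-1})(\xi(t))\Big|\le C'\epsilon. \tag{22}$$

In the basis $\xi_0,\xi_1$, the triple $(Q|_E,\ell|_E,b)$ lies in a compact set which does not depend on $\epsilon$. On this set the quartic form is positive definite and the linear form is nonzero. The left side of (22) never vanishes there. If it did, the nonzero polynomial $\sum_kb_ks^{k-1}$ would vanish at all the infinitely many positive values of $s=\ell^4/Q$. So the left side has a positive minimum, and (22) fails for small $\epsilon$. □

**Theorem 4.4.** *The space $X$ has an equivalent rigid norm. In particular, Theorem 3.4 and Corollaries 3.5 and 3.6 hold in an infinite-dimensional, uniformly convex, 2-smooth Banach space.*

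**Proof.** For every $\delta>0$ there is a uniformly convex, 2-smooth norm with $\|x\|_3\le\|x\|\le(1+\delta)\|x\|_3$. It is obtained by the usual averaging (cf. [6]). First add a small multiple of $\|\cdot\|_0^2$ to $\|\cdot\|_3^2$, which gives a uniformly convex norm. Then add a small multiple of the squared dual norm of $\|\cdot\|_0$ to the square of its dual norm. The new dual norm is uniformly smooth and has a strongly convex square. Its predual norm, after rescaling, is as required.

Let $A$ be linear and accretive for this norm, with $\|A\|=1$. For $0<s<1$, the inverse $(I+sA)^{-1}$ is a contraction. Hence $T=(1+\delta)^{-1}(I+sA)^{-1}$ satisfies

$$\|T\|_3\le1,\qquad\|I-T-sA\|\le s^2+\delta,\qquad\|(I-T)|_E\|\le\|A|_E\|+\delta$$

for every subspace $E$. Fix a small absolute $s$ and require $\delta\le s^2$. Then $\|I-T\|_0\ge cs$. For any fixed $\varphi$, Lemma 4.2 gives

$$cs\le2\cdot10^4\,s\operatorname{tr}_{n_0}^\varphi(A)+Cs^2 .$$

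So $\operatorname{tr}_{n_0}^\varphi(A)$ is bounded below by a positive absolute constant. This is the first inequality in (5).

Finally, let $\delta$ be small enough for Lemma 4.3 with $\eta=cs/2$, allowing for the equivalence of the norms. If $\|A|_E\|\le\delta$ on a two-dimensional $E$, then $\|I-T\|_0\le cs/2$, a contradiction. So the second inequality in (5) holds with $C=1/\delta$. □

## 5. Lower bounds

We first show that a bound like (3) for a span method forces the space to fail the approximation property. In particular, it cannot hold in any $p$-smooth renorming of $\ell_2$ or of $L_q[0,1]$.

**Theorem 5.1.** *Let $X$ be an infinite-dimensional $p$-smooth space, $p>1$, with the approximation property. Let $x_0$, $U$ and $n\ge1$ be given. There is an affine strongly accretive $S:X\to X$, with $k=1/2$, $R=1$ and $M\le20n^2$, such that the output of every span method using $U$ and $n$ evaluations satisfies*

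$$\|x-x^*\|\ge\frac1{4n}\ge\frac M{160\,k\,n^3}.$$

**Proof.** The space is reflexive, so $X^*$ has the metric approximation property by Grothendieck's theorem [20, Ch. 5]. After a small perturbation, any finite subset of $X^*$ is therefore fixed by the adjoint of a finite rank operator of norm at most $1+1/(8n^2)$.

Choose a unit functional $f_0$ vanishing on $U$, and a unit vector $e_0$ with $f_0(e_0)=1$. For $i=1,\dots,n$, choose in turn:

- an operator $T_i$ as above whose adjoint fixes $f_0,\dots,f_{i-1}$;
- a unit functional $f_i$ vanishing on $U$, on $e_0,\dots,e_{i-1}$, and on the ranges of $T_1,\dots,T_i$;
- a unit vector $e_i$ with $f_i(e_i)=1$.

Let $1=\lambda_0<\dots<\lambda_n=1+4n^2$ be the extremal points of the Chebyshev polynomial of degree $n$ on $[1,1+4n^2]$. Put

$$A=I+\sum_{i=1}^n(\lambda_i-\lambda_{i-1})(I-T_i).$$

Then $A$ is strongly accretive with constant $1/2$, $\|A\|\le10n^2$ and $A^*f_i=\lambda_if_i$. Choosing signs in the order $i=n,\dots,0$, we find $y=(n+1)^{-1}\sum\pm e_i$ with $|f_i(y)|\ge1/(n+1)$ for all $i$. Let $x^*=x_0-y$ and $Sx=A(x-x^*)$.

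By induction on the evaluations, the output satisfies $f_i(x-x^*)=\pi(\lambda_i)f_i(y)$ for all $i$, where $\pi$ is a polynomial of degree at most $n$ with $\pi(0)=1$. Lagrange interpolation at the $\lambda_i$ gives

$$1\le\cosh\!\Big(n\operatorname{arcosh}\big(1+\tfrac1{2n^2}\big)\Big)\max_i|\pi(\lambda_i)|\le2\max_i|\pi(\lambda_i)| .$$

Hence $\|x-x^*\|\ge1/(2n+2)\ge1/(4n)$. □

On convex subsets, even on subspaces, the order in (2) cannot be lowered. This is a routine combination of the example of Nemirovsky and Yudin [17] with Dvoretzky's theorem. We include it because it applies to the space of Theorem 4.4.

**Proposition 5.2.** *Let $X$ be infinite-dimensional and 2-smooth, and let $U$ and $n\ge1$ be given. There are a subspace $V$ of dimension $2n$ and a strongly accretive $S:V\to V$, with $k=1/2$, $x_0=0$, $R=1$ and $M\le4$, such that every span method using $U$, staying in $V$ and making $n$ evaluations has error at least $1/(3\sqrt n)$.*

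**Proof.** Let $\Pi$ be the Euclidean projection onto the probability simplex in $\mathbb R^{2n}$, and let $a=(1,2,\dots,2n)$. The map $Sx=x+\Pi(Lx-a)$ is Lipschitz and strongly monotone with constant $1$. Its zero is $x^*=-\Pi(-a/(L+1))$. Fix $L$ so large that all $|x_i^*|\ge1/(3n)$.

We have $\Pi(y)_i=(y_i-t)_+\le1$ for a threshold $t$ depending on $y$. So if $x$ is supported in the first $l$ coordinates, $Sx$ is supported in the first $l+1$. After $n$ evaluations the last $n$ coordinates are still zero, and the Euclidean error is at least $1/(3\sqrt n)$.

By Dvoretzky's theorem, for any $\delta>0$ we may identify $\mathbb R^{2n}$ with a subspace $V$ of a complement of $U$, with $|x|\le\|x\|\le(1+\delta)|x|$. Comparing difference quotients of the squared norms gives $|\langle v,Jx\rangle-(v,x)|\le C\sqrt\delta\,|v||x|$ on $V$. As $S$ is Lipschitz, it is strongly accretive with constant $1/2$ for small $\delta$. The bounds on $R$ and $M$ follow from $|x^*|<1$ and $|Sx|\le|x-x^*|+\sqrt2$. □

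## 6. Conclusions

The two settings of [14] can differ exponentially in complexity. In the space of Theorem 4.4, span methods need order $(M/(k\varepsilon))^2$ evaluations on subspaces, while $O(\log^2(2+M/(k\varepsilon)))$ evaluations suffice on the whole space. In infinite-dimensional $p$-smooth spaces with the approximation property, span methods can improve on (2) at most polynomially.

Our bounds count only evaluations of $S$, and the constants are far too large for numerical use. Algorithm 3.3 is not a single Mann sequence. We do not know whether adaptive step sizes alone can achieve (3), or whether one of the two logarithms can be removed.
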